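# A cube-root barrier for fast proximal bundle algorithms with decreasing proximity parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast proximal bundle algorithms of Ouorou keep their $O(\mu_0/N^2)$ estimate when the proximity parameters $\mu_k$ decrease. We study how much a decrease prescribed in advance can improve this estimate, in the worst case over convex functions in all dimensions. For every nonincreasing sequence with $\mu_k/\mu_{k-1}\to1$ and every $\epsilon>0$, the worst-case error after $N$ serious steps is at least a constant times $\mu_N^{1/3+\epsilon}/N^2$. The exponent $1/3$ is attained by $\mu_k=\mu_0(k+1)^{-p}$. For some piecewise constant sequences, including one that tends to zero faster than any power of $k$, the original estimate cannot be improved by more than a constant factor. The lower bounds hold for both momentum rules and for the best iterate, on polyhedral functions with exact proximal points.

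## 1 Introduction

Let $f$ be a finite convex function such that
$$f^*=\min_{x\in\mathbb R^n}f(x)$$
is attained at a point $x^*$. Ouorou [10] proposed two bundle algorithms for this problem, FPBA1 and FPBA2. With $b\in\{1,2\}$, proximity parameters $\mu_k>0$ and tolerances $\varepsilon_k\ge0$, their serious steps read as follows.

**Algorithm 1.1 (FPBA$b$).**

0. Choose $x^0=y^0$. Set $\lambda_0=1$ and $k=0$.
1. Find $y^{k+1}$ such that $g^k:=\mu_k(x^k-y^{k+1})\in\partial_{\varepsilon_k}f(y^{k+1})$.
2. Set $\lambda_{k+1}=\frac12\big(1+\sqrt{1+4\lambda_k^2}\big)$ and
$$x^{k+1}=y^{k+1}+\frac{\lambda_k-1}{\lambda_{k+1}}(y^{k+1}-y^k)+(b-1)\frac{\lambda_k}{\lambda_{k+1}}(y^{k+1}-x^k).$$
3. Replace $k$ by $k+1$ and return to Step 1.

Step 1 is carried out by cutting planes. When $\varepsilon_k=0$, it returns the proximal point, which minimizes $f+\frac{\mu_k}2\|\cdot-x^k\|^2$. FPBA2 is then the second algorithm of Güler [7]. Let $R=\|x^0-x^*\|$ and $\delta_k=f(y^k)-f^*$. For every nonincreasing sequence $\{\mu_k\}$, it is shown in [10, Section 3] that
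$$\delta_N\le\frac{2\mu_0R^2}{b(N+1)^2}+\frac1{\lambda_{N-1}^2}\sum_{k<N}\lambda_k^2\varepsilon_k.\tag{1}$$
The same paper suggests using this freedom in $\{\mu_k\}$ to speed up the algorithms. Yet (1) involves only $\mu_0$. We ask how far it can be improved.

For other proximal methods, a decrease of $\mu_k$ pays in full. The exact proximal point algorithm (PPA), which has no momentum, satisfies $\delta_N\le R^2/(2\sum_{k<N}\mu_k^{-1})$, see [6]. Momentum coefficients adapted to $\{\mu_k\}$ give the order $R^2/(\sum_{k<N}\mu_k^{-1/2})^2$, see [7, 5] and the related time-scaled algorithms of [4]. Jang, Das Gupta and Ryu [8] proved a matching lower bound for proximal methods satisfying a span condition. For $\mu_k=\mu_0(k+1)^{-p}$, their bound and (1) leave the worst case of FPBA between $N^{-2-p}$ and $N^{-2}$.

The closest results concern Nesterov's dynamics with damping $\alpha/t$, $\alpha<3$. Attouch, Chbani and Riahi [3] and Apidopoulos, Aujol and Dossal [1] obtained the rate $t^{-2\alpha/3}$. It is attained by $|x|$ in continuous time [1], and the upper bound extends to the algorithm with a constant step [2]. Through a change of time, this predicts the rate $N^{-2-p/3}$ for the sequence above. It gives no lower bound for the discrete algorithms, and it does not tell whether an irregular sequence could do better or worse.

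Fix $b$ and a nonincreasing sequence $\{\mu_k\}$. Let
$$W_N=\sup\ \min_{1\le k\le N}\delta_k,$$
where the supremum is over all $n$, $f$ and $x^0$ with $R\le1$, and all $\varepsilon_k$ are zero. We prove the following for both values of $b$.

- If $\mu_k\ge e^{-h}\mu_{k-1}$ for all $k$, then $W_N\ge c(h)\,\mu_0N^{-2}(\mu_N/\mu_0)^{1/3+Ch^{1/4}}$, with $C$ absolute. No other regularity is assumed (Theorem 4.1).
- For $\mu_k=\mu_0(k+1)^{-p}$ with $p>0$, we have $W_N\asymp\mu_0N^{-2-p/3}$ (Theorems 4.2 and 5.1). This is worse than PPA as soon as $p>3/2$.
- For the asymptotically equivalent sequence $\mu_k=\mu_0(1+\lfloor k^{1/3}\rfloor)^{-3p}$, we have $W_N\asymp\mu_0N^{-2}$. The same holds for $\mu_k=\mu_02^{-\lfloor k^{1/5}\rfloor}$ (Theorems 4.2 and 4.3).

Throughout, $\{\mu_k\}$ is nonincreasing and $\nu_k=\log(\mu_{k-1}/\mu_k)\ge0$. We write $A\asymp B$ when $A/B$ stays between two positive constants. With $\{u\}$ the fractional part of $u$, we set
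$$\rho(u)=(1-2\{u\})^2.$$
This function is $1$-periodic and $4$-Lipschitz, has mean $1/3$, and vanishes on $\mathbb Z+\frac12$.

Section 2 rewrites the algorithms as the motion of a particle. Section 3 constructs the hard instances, from which Section 4 derives the lower bounds. Upper bounds are given in Section 5, and Section 6 concludes.

## 2 Reformulation of the algorithms

### 2.1 Derivation

We use the standard relations $\lambda_k^2-\lambda_{k-1}^2=\lambda_k$ and $\frac12\le\lambda_{k+1}-\lambda_k\le\frac12+\frac1{8\lambda_k}$. They give $\frac{k+2}2\le\lambda_k\le k+1$ and $\lambda_k=\frac k2+O(\log k)$. Set $t_0=0$ and
$$t_{k+1}=\lambda_k^2=t_k+\lambda_k,\qquad\theta_k=t_{k+1}-\frac{\lambda_k}b,\qquad\pi_k=\frac{b\lambda_k}{\mu_k}.$$
Then $t_k\le k^2$, $\theta_k\in[t_k,t_{k+1})$, and $\{\pi_k\}$ is increasing. Let
$$Y^k=t_k(y^k-x^*),\qquad w^k=\lambda_k(x^k-y^k)+y^k-x^*,$$
where $w^k$ is the auxiliary vector of [10]. We have $t_{k+1}(x^k-x^*)=Y^k+\lambda_kw^k$, and Step 2 gives $w^{k+1}=w^k+b\lambda_k(y^{k+1}-x^k)$. Hence $Y^0=0$, $w^0=x^0-x^*$ and
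$$w^{k+1}=w^k-\pi_kg^k,\qquad Y^{k+1}=Y^k+\lambda_kw^k-(t_{k+1}-\theta_k)\pi_kg^k.\tag{2}$$
Thus $Y^k=Y(t_k)$, where $Y(t)$ is the continuous piecewise affine path whose velocity jumps from $w^k$ to $w^{k+1}$ at time $\theta_k$.

### 2.2 Polyhedral instances

An *instance* is a triple $(f,x^0,x^*)$, run with exact proximal points. The next lemma is a case of convex interpolation [11].

**Lemma 2.1.** *Let $w^0,g^0,\dots,g^{K-1}$ be given, and define $Y^k$ by (2) with $Y^0=0$. Assume that*
$$\langle g^k,Y^{k+1}\rangle\ge\max\{0,\langle g^i,Y^{k+1}\rangle\}\qquad(0\le i,k<K).\tag{3}$$
*Then the instance $f=\max\{0,\max_i\langle g^i,\cdot\rangle\}$, $x^0=w^0$, $x^*=0$ satisfies $t_k\delta_k=\langle g^{k-1},Y^k\rangle$ for $1\le k\le K$.*

*Proof.* Suppose that the algorithm has produced $(Y^k,w^k)$, and let $y=Y^{k+1}/t_{k+1}$. By (2), $\mu_k(x^k-y)=g^k$. By (3), $g^k\in\partial f(y)$ and $f(y)=\langle g^k,y\rangle$. So $y$ is the proximal point, and the result follows by induction. ∎

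Instances can be combined in two ways. Replacing $(f,x^0,x^*)$ by $(s^2f(\cdot/s),sx^0,sx^*)$ multiplies $R^2$ and every $\delta_k$ by $s^2$. On a direct sum $f_1(x_1)+f_2(x_2)$, the algorithm acts componentwise, so the values of $R^2$ add, and so do those of $\delta_k$.

**Remark 2.1.** Our lower bounds also apply to the cutting-plane implementation of Step 1. Suppose that $f$ is polyhedral, that the oracle returns gradients of active pieces, and that cuts are not aggregated. Then there are finitely many possible models. For small enough positive $\varepsilon_0,\dots,\varepsilon_{N-1}$, a trial point is therefore accepted only if the model is exact there, and it is then the proximal point.

### 2.3 Arches

For an interval of indices $I=\{i_0,\dots,i_1-1\}$, define
$$L_I=t_{i_1}-t_{i_0},\qquad X_I^-=\sum_{i\in I}\pi_i(t_{i_1}-\theta_i),\qquad X_I^+=\sum_{i\in I}\pi_i(\theta_i-t_{i_0}),$$
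$$\gamma_I=L_I/X_I^-,\qquad\kappa_I=X_I^+/X_I^-.$$
Run (2) in dimension one from $Y^{i_0}=0$ and $w^{i_0}=1$, with $g^i=\gamma_I$ on $I$. Then
$$Y^{i_1}=L_I-\gamma_IX_I^-=0,\qquad w^{i_1}=1-\gamma_I\sum_{i\in I}\pi_i=-\kappa_I.$$
We call the resulting path $H_I(t)$ the *arch* on $I$. It is concave, hence nonnegative.

**Lemma 2.2.** *For every $N\ge1$, $W_N\ge\mu_{N-1}/(8N^2)$.*

*Proof.* Take $I=\{0,\dots,N-1\}$, $w^0=1$ and $g^i=\gamma_I/2$. Then $Y^N=t_N/2$, and concavity gives $Y^k\ge t_k/2$ for $k\le N$. By Lemma 2.1, $\delta_k\ge\gamma_I/4\ge1/(4\sum_{i<N}\pi_i)\ge\mu_{N-1}/(4bt_N)$. ∎

## 3 Construction of hard instances

We first describe the idea. Along an arch with nearly constant $\mu_k$, the energy $\frac{\mu_k}{2b}\|w^k\|^2+t_k\delta_k$ is nearly conserved. At relative time $u$, its first term accounts for a share of about $\rho(u)$. A small drop $\nu_k$ therefore removes a fraction of about $\rho(u)\nu_k$ of the energy. This is $\nu_k/3$ on average, and zero at the top of the arch.

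We will chain arches of chosen lengths. Their slopes are in general incompatible with convexity on a line, so each arch is bent slightly into a new coordinate. The use of one new coordinate per stage is familiar from [9].

### 3.1 Clocks

A *clock* is a continuous, piecewise $C^1$ function $\psi$ on $[r_1,\infty)$, $r_1>0$, with $\psi'>0$, $\psi(r_1)\in\mathbb Z$ and $\psi(r)\to\infty$. For $j\ge1$, define $r_j$ and $r_{j+1/2}$ by $\psi(r_i)=\psi(r_1)+i-1$, and set
$$k_j=\lfloor r_j\rfloor,\quad l_j=\lfloor r_{j+1/2}\rfloor,\quad P_j=r_{j+1}-r_j,\quad V_j=\sum_{k_j<k\le k_{j+1}}\nu_k,\quad q_j=e^{\nu_{l_j}/2}.$$
The $j$th *block* is $I_j=I_j'\cup I_j''$, where $I_j'=\{k_j,\dots,l_j-1\}$ and $I_j''=\{l_j,\dots,k_{j+1}-1\}$.

Let $\eta_*>0$ be a small absolute constant, fixed in the course of this section. The clock is *admissible*, with numbers $\eta_j\le\eta_*$, if for all $j$
$$q_j\le\sqrt2,\qquad\frac1{1.01}\le\frac{\eta_{j+1}}{\eta_j}\le1.01,$$
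$$\max\Big\{\frac1{P_j},\ \frac{P_j}{r_j},\ V_j-\nu_{l_j},\ \operatorname*{osc}_{[r_j,r_{j+2}]}\log\big(\psi'(r)\sqrt{\mu_{\lfloor r\rfloor}}\big)\Big\}\le\eta_j.\tag{4}$$
Here osc denotes the supremum minus the infimum. So $\mu_k$ varies little within a block, except that it may be halved at $l_j$.

We fix an admissible clock and omit the index $j$ when only one block is involved. We write $L,\gamma,\kappa$ for the quantities attached to $I_j$, and add one or two primes for $I_j'$ and $I_j''$. In this section, the constants in $O(\cdot)$ are absolute, and $A\simeq B$ means $A=B(1+O(\eta_j))$.

**Lemma 3.1.** *For every block, the following hold.*

*(a) $|I'|\simeq q|I''|\simeq q|I'_{j+1}|$.*

*(b) $\gamma\simeq\mu_{k_j}/(bL')$, $\gamma'\simeq2\gamma$, $\gamma''\simeq2\gamma/q$, $\gamma_{j+1}\simeq\gamma/q$, $\kappa\simeq q$ and $\kappa'\simeq\kappa''\simeq1$.*

*(c) Each of $\kappa,\kappa',\kappa''$ equals $1+O(V+1/P)$, and*
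$$\log\kappa^2\ge V-\sum_{k_j<k\le k_{j+1}}\rho(\psi(k))\nu_k-O(\eta V+1/P).$$

*Proof.* By (4), $\mu_k\simeq\mu_{k_j}$ on $I'$, and $\mu_k\simeq\mu_{k_j}/q^2$ on $I''\cup I'_{j+1}$. On $[r_j,r_{j+2}]$, $\psi'$ is proportional to $\mu_{\lfloor r\rfloor}^{-1/2}$ up to a factor $1+O(\eta)$. The clock advances by $1/2$ on each half-block, and rounding the endpoints causes a relative error $O(1/P)$. This gives (a). Since $P/r_j\le\eta$, we also have $\lambda_k\simeq\lambda_{k_j}$ on $I_j\cup I_{j+1}$. Hence $L'\simeq qL''\simeq qL'_{j+1}$.

Put $u_k=(t_k-t_{k_j})/L$, and let $\tau(u)=\mu_{k_j}/\mu_k$ on $[u_k,u_{k+1})$. Since $u_{k+1}-u_k=O(1/P)$,
$$X_I^+=\frac{bL^2}{\mu_{k_j}}\Big(\int_0^1u\,\tau\,du+O(1/P)\Big),\qquad X_I^-=\frac{bL^2}{\mu_{k_j}}\Big(\int_0^1(1-u)\,\tau\,du+O(1/P)\Big).\tag{5}$$
Let $U=V-\nu_l\le\min\{\eta,V\}$, and let $\sum^*$ run over $k_j<k\le k_{j+1}$ with $k\ne l$. As $q-1=O(V)$,
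$$\tau(u)=1+(q^2-1)\mathbf 1_{u\ge u_l}+{\sum}^*\nu_k\mathbf 1_{u\ge u_k}+O(\eta V).$$
Moreover, $u_l=q/(1+q)+O(\eta)$. Therefore
$$2\int_0^1u\,\tau\,du=\frac{2q^2}{1+q}+{\sum}^*\nu_k(1-u_k^2)+O(\eta V),$$
$$2\int_0^1(1-u)\,\tau\,du=\frac{2q}{1+q}+{\sum}^*\nu_k(1-u_k)^2+O(\eta V).$$
With (5), these give $\gamma\simeq\mu_{k_j}/(bL')$ and
$$\log\kappa^2=\nu_l+{\sum}^*4u_k(1-u_k)\nu_k+O(\eta V+1/P).$$
Now $u_k=\psi(k)-\psi(r_j)+O(\eta+V)$, and $4u(1-u)=1-\rho(u)$ on $[0,1]$. Replacing $4u_k(1-u_k)$ by $1-\rho(\psi(k))$ thus costs $O(U(\eta+V))=O(\eta V)$. This proves all the claims on $\kappa$.

The formulas (5) also apply to each half-block, where $\tau=1+O(U)$. They give $\kappa',\kappa''=1+O(U+1/P)$, $\gamma'\simeq2\mu_{k_j}/(bL')$ and $\gamma''\simeq2\mu_l/(bL'')\simeq2\gamma/q$. Finally, $\gamma_{j+1}\simeq\mu_{k_{j+1}}/(bL'_{j+1})\simeq\gamma/q$. ∎

### 3.2 The trajectory

By Lemma 3.1, we can fix an absolute constant $C_1$ such that the angles $\omega_j=\sqrt{C_1\eta_j}$ satisfy
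$$\Big|\log\frac{\kappa_j\gamma_{j+1}}{\gamma_j}\Big|\le0.01\,\omega_j^2,\qquad\max\{\kappa_j,\kappa_j'\kappa_j''\}\frac{|I'_{j+1}|}{|I'_j|}\le e^{0.01\omega_j^2}.\tag{6}$$
With $C_1$ fixed, these angles can be made uniformly small by reducing $\eta_*$.

Fix $J\ge1$ and an orthonormal basis $e_1,o_0,o_1,\dots,o_J$ of $\mathbb R^{J+2}$. On the initial interval $I_0=\{0,\dots,k_1-1\}$, take
$$v=2\sqrt{k_1}\,o_0-e_1,\qquad w^0=v/\kappa_{I_0},\qquad g^k=\Gamma_0v,\quad\text{where }\Gamma_0=\gamma_{I_0}/\kappa_{I_0}.$$
The path stays on the ray $\mathbb R_+v$, and ends with $Y^{k_1}=0$ and $w^{k_1}=e_1-2\sqrt{k_1}\,o_0$. All later $g^k$ will be orthogonal to $o_0$, so the velocity along $o_0$ stays constant. We now describe the motion in $o_0^\perp$.

Suppose that block $j$ starts at the origin with velocity $s_je_j$, where $e_j$ is a unit vector in the span of $e_1,o_1,\dots,o_{j-1}$. For $j=1$, this holds with $s_1=1$. Define $\phi,\phi'>0$ by
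$$\phi+\phi'=\omega_j,\qquad\tan\phi'=\frac{\kappa'\kappa''}\kappa\tan\phi.$$
Choose an orthonormal basis $a,a^\perp$ of the plane $\Pi_j=\operatorname{span}(e_j,o_j)$ such that $e_j=\cos\phi\,a+\sin\phi\,a^\perp$. With $G=s_j\gamma\cos\phi$, set
$$g^k=G(a+\sigma a^\perp),\qquad\sigma=\begin{cases}\ \ \sigma_+=(\gamma'/\gamma)\tan\phi,&k\in I',\\-\sigma_-=-(\kappa'\gamma''/\gamma)\tan\phi,&k\in I''.\end{cases}$$

The coordinate $A$ along $a$ then equals $s_j\cos\phi\,H_I$. The coordinate $B$ along $a^\perp$ equals $s_j\sin\phi\,H_{I'}$ on the first half, and $-s_j\kappa'\sin\phi\,H_{I''}$ on the second. So the block ends at the origin with velocity $s_{j+1}e_{j+1}$, where
$$e_{j+1}=-\cos\phi'\,a+\sin\phi'\,a^\perp,\qquad\frac{s_{j+1}^2}{s_j^2}=\kappa^2\cos^2\phi+(\kappa'\kappa'')^2\sin^2\phi=\kappa^2\frac{\cos^2\phi}{\cos^2\phi'}.\tag{7}$$
For $k\in I_j$, the coordinates of $Y^{k+1}$ satisfy $A\ge0$ and $\sigma B\ge0$. Hence
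$$F_{k+1}:=\langle g^k,Y^{k+1}\rangle=G(A+|\sigma B|)\ge0.\tag{8}$$
Finally, let $\Gamma_j=s_j\gamma_j$ for $j\ge1$.

**Lemma 3.2.** *If $\eta_*$ is small enough, then for $1\le j\le J$,*
$$|\log(\Gamma_{j+1}/\Gamma_j)|\le0.1\,\omega_j^2.\tag{9}$$
*Moreover, let $(\hat e,\hat\Gamma)$ be either $(e_j,\Gamma_j)$ or $(-e_{j+1},\Gamma_{j+1})$. Then for all $k\in I_j$,*
$$0\le\langle g^k,\hat e\rangle\le e^{0.36\omega_j^2}\,\hat\Gamma,\qquad-\tfrac45F_{k+1}\le\hat\Gamma\langle\hat e,Y^{k+1}\rangle\le e^{0.01\omega_j^2}F_{k+1}.\tag{10}$$

*Proof.* As $\eta_*\to0$, Lemma 3.1(b) gives, uniformly,
$$\phi\sim\frac{q\omega}{1+q},\qquad\phi'\sim\frac\omega{1+q},\qquad\sigma_+\sim2\phi,\qquad\sigma_-\sim2\phi'.$$
Write $\hat e=\cos\varphi\,a\pm\sin\varphi\,a^\perp$, with $(\varphi,\pm)=(\phi,+)$ in the first case and $(\phi',-)$ in the second. We have $\Gamma_j\cos\phi=G$ and, by (7), $\Gamma_{j+1}\cos\phi'=G\kappa\gamma_{j+1}/\gamma$. So in both cases, by (6),
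$$|\log(\hat\Gamma\cos\varphi/G)|\le0.01\,\omega^2.\tag{11}$$
Also, $\log(\cos\phi'/\cos\phi)=\frac{q-1}{2(q+1)}\omega^2+o(\omega^2)$, and the coefficient lies in $[0,0.086]$ because $1\le q\le\sqrt2$. This gives (9).

Next, $\langle g^k,\hat e\rangle=G(\cos\varphi\pm\sigma\sin\varphi)>0$. The larger of the two values of $\pm\sigma$ is asymptotic to $2\varphi$. Hence
$$\langle g^k,\hat e\rangle\le\frac G{\cos\varphi}\big(1+\varphi^2+o(\omega^2)\big).$$
Since $q^2/(1+q)^2<0.344$, the first part of (10) follows from (11).

Finally, $q/2<3/4$ implies $\tan\varphi\le\frac34|\sigma|$ in all cases. By (8),
$$\frac G{\cos\varphi}\langle\hat e,Y^{k+1}\rangle=G(A\pm B\tan\varphi)\in\big[-\tfrac34F_{k+1},\,F_{k+1}\big].$$
With (11), this gives the second part of (10). ∎

**Lemma 3.3.** *The trajectory satisfies (3) with $K=k_{J+1}$, and $\|w^0\|$ is bounded in terms of $k_1$ only.*

*Proof.* Each $o_j$ is orthogonal to the earlier planes, and $\langle e_j,e_{j+1}\rangle=-\cos\omega_j$. By induction, for $i<j$, $z\in\Pi_i$ and $z'\in\Pi_j$,
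$$\langle z,z'\rangle=\langle z,e_{i+1}\rangle\,\langle e_j,z'\rangle\prod_{i<m<j}(-\cos\omega_m).\tag{12}$$
This also holds for $i=0$ and $z=e_1$. We will use $\cos\omega_m\le e^{-\omega_m^2/2}$.

Let $g$ belong to block $i\ge1$. Let $Y=Y^{k+1}$ and $F=F_{k+1}$, with $k\in I_j$ and $j\ge1$. We show that $\langle g,Y\rangle\le F$.

- If $i=j$, this follows from $\sigma B\ge0$, since the two values of $\sigma$ have opposite signs.
- If $|i-j|=1$, the two blocks share one vector $e_m$, which they use with opposite signs in Lemma 3.2. By (12) and (10), $\langle g,Y\rangle\le\frac45e^{0.36\omega_i^2}F\le F$.
- If $|i-j|\ge2$, let $\Sigma$ be the sum of $\omega_m^2$ over all $m$ strictly between $i$ and $j$. Then $\omega_i^2,\omega_j^2\le1.01\,\Sigma$. By (9), (10) and (12),
$$|\langle g,Y\rangle|\le F\exp\big(0.36\omega_i^2+0.01\omega_j^2+0.1\Sigma-0.5\Sigma\big)\le F.$$

It remains to treat $I_0$. Since $\{\pi_k\}$ is increasing, $\Gamma_0=L_{I_0}/X^+_{I_0}\ge1/(k_1\pi_{k_1})$. Lemma 3.1(b) gives $\Gamma_1\le2/\pi_{k_1}$. For $g$ in any later block, (9), (10) and (12) therefore give
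$$\langle g,v\rangle=-\langle g,e_1\rangle\le2\Gamma_1\le4k_1\Gamma_0\le\langle\Gamma_0v,v\rangle.$$
So (3) holds at the points of the initial arch, which lie on $\mathbb R_+v$.

Conversely, in block $j\ge1$ the component of the velocity $w$ in $\Pi_j$ has norm at most $2s_j$. By (6) and (7), $s_j\le s_j|I_j'|\le|I_1'|\exp(0.01\sum_{m<j}\omega_m^2)$. By (4), $|I_1'|\le k_1$. Then (12) yields $|\langle e_1,w\rangle|\le2k_1$, so that
$$\langle v,w\rangle=-4k_1-\langle e_1,w\rangle<0.$$
Thus $\langle\Gamma_0v,Y(t)\rangle\le0$ for $t\ge t_{k_1}$, which completes the proof of (3).

Lastly, (4) implies $k_1\ge2$, so $X^+_{I_0}\ge\pi_{k_1-1}$. Also $X^-_{I_0}\le k_1^3\pi_{k_1-1}$. Hence $\|w^0\|\le k_1^3\sqrt{1+4k_1}$. ∎

We can now state the result of the construction. For real $N\ge1$, let
$$S_N=\sum_{r_1<k\le N}\rho(\psi(k))\nu_k,\qquad T_N=\sum_{j:\,r_{j+1}\le N}\Big(\eta_jV_j+\frac1{P_j}\Big),\qquad d_k=\operatorname{dist}(\psi(k),\mathbb Z).$$

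**Proposition 3.1.** *For every admissible clock and every $N$, there is a polyhedral instance with $R\le1$ such that*
$$\delta_k\ge c\,d_k\,\frac{\mu_{k_1}}{k^2}\,e^{-S_N-CT_N}$$
*whenever $k\le N$, $r_j<k\le r_{j+1}$ and $d_k\ge4\eta_j$. The constant $C$ is absolute, and $c>0$ depends only on an upper bound for $r_1$.*

*Proof.* Choose $J$ with $r_{J+1}\ge N$. Lemmas 2.1 and 3.3 give an instance with $t_k\delta_k=F_k$. Let $E_j=\mu_{k_j}s_j^2$. By (7) and Lemma 3.1(c), $s_{j+1}^2/s_j^2=\kappa^2(1+O(\omega^2(V+1/P)))$, and therefore
$$\log\frac{E_{j+1}}{E_j}\ge-\sum_{k_j<k\le k_{j+1}}\rho(\psi(k))\nu_k-C\Big(\eta_jV_j+\frac1{P_j}\Big).$$
So $E_j\ge\mu_{k_1}e^{-S_N-CT_N}$ whenever $r_j<N$.

Let $k$ and $j$ be as in the statement. By (8), $F_k\ge s_j^2\gamma\cos^2\phi\,H_I(t_k)$. We have $H_I(t_l)=L'(1-\gamma/\gamma')\ge L'/3$, so concavity gives $H_I(t_k)\ge\frac{L'}3\min\{u_k,1-u_k\}$. Moreover, $\gamma L'\ge\mu_{k_j}/3$.

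On the block, $\psi'\le2/P$. Hence $k$ is at distance at least $d_kP/2\ge2$ from $r_j$ and $r_{j+1}$, and at distance at least $d_kP/4$ from $k_j$ and $k_{j+1}$. It follows that $F_k$ is at least an absolute constant times $d_kE_j$. Use $t_k\le k^2$ and rescale to $R=1$. ∎

To estimate $T_N$, we will use the following consequence of the Cauchy–Schwarz inequality:
$$\frac1{P_j}\le\int_{r_j}^{r_{j+1}}\psi'(r)^2\,dr.\tag{13}$$

## 4 Lower bounds

### 4.1 General parameters

For an arbitrary sequence, we make the blocks short where $\mu_k$ varies and long elsewhere. We then average over the phase of the clock.

**Theorem 4.1.** *Let $h>0$, let $k_*\ge0$ be an integer, and assume that $0\le\nu_k\le h$ for all $k>k_*$. Then for FPBA1 and FPBA2,*
$$W_N\ge c\,\frac{\mu_{k_*}}{N^2}\Big(\frac{\mu_N}{\mu_{k_*}}\Big)^{1/3+Ch^{1/4}},\qquad N>k_*,$$
*where $C$ is absolute and $c>0$ depends only on $h$ and $k_*$. In particular, if $\mu_k/\mu_{k-1}\to1$, then $\inf_NN^2\mu_N^{-1/3-\epsilon}W_N>0$ for every $\epsilon>0$.*

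*Proof.* Put $\eta=h^{1/4}$ and $V=\log(\mu_{k_*}/\mu_N)$. We may assume that $\eta$ is below any fixed absolute constant. Otherwise the exponent is at least $1$ for large $C$, and Lemma 2.2 applies.

Define a set $\mathcal M$ of marks as follows. The first mark is $k_*$. The mark following $m$ is the least $k>m$ with $\log(\mu_m/\mu_k)\ge\eta$, if there is one. For $\xi\in[0,1)$, set
$$D(r)=\eta^{-3}+\eta\operatorname{dist}(r,\mathcal M),\qquad\psi_\xi(r)=\xi+\int_{k_*}^r\frac{dz}{D(z)}.$$
Start this clock at the first point $r_1\ge k_*+\eta^{-4}$ where it takes an integer value. Then $r_1\le\bar r:=k_*+2\eta^{-4}$. Also, $\mu_k\ge e^{-2}\mu_{k_*}$ for all $k\le\bar r$.

We check admissibility with $\eta_j=4\eta$. Since $|d\log D/d\psi_\xi|=|D'|\le\eta$, the function $D$ varies by a factor at most $e^\eta$ on a block. Hence $\eta^{-3}\le P_j\le4\eta r_j$. If $[r_j,r_{j+1}]$ contains a mark, it contains at most $2\eta^{-3}$ integers, so $V_j\le2\eta$. If it contains no mark, then $V_j<\eta$. The oscillation in (4) is thus at most $2\eta+\frac12(V_j+V_{j+1})\le4\eta$.

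At most $2+V/\eta$ marks are nearest to some point of $[k_*,N]$. By (13),
$$T_N\le4\eta V+\Big(2+\frac V\eta\Big)\cdot2\int_0^\infty\frac{dz}{(\eta^{-3}+\eta z)^2}=6\eta V+4\eta^2.$$

The sum $\sum_{k_*<k\le N}\rho(\psi_\xi(k))\nu_k$ is nonnegative, bounds $S_N$, and has mean $V/3$ over $\xi$. By Markov's inequality, it is at most $V/(3(1-65\eta))$ on a set of measure at least $65\eta$. This set contains two phases at distance at least $32\eta$ modulo $1$. For each $k$, one of these two clocks has $d_k\ge16\eta$.

Take the direct sum of their instances from Proposition 3.1, together with the instance of Lemma 2.2 for the horizon $\lfloor\bar r\rfloor$. The last one covers the indices $k\le\bar r$. We obtain $R^2\le3$ and $\delta_k\ge c\,\mu_{k_*}N^{-2}e^{-(1/3+C\eta)V}$ for all $1\le k\le N$. ∎

**Remark 4.1.** Some bound on $\nu_k$ is needed. With exact proximal points, $\|y^{k+1}-x^*\|\le\|x^k-x^*\|$, so $\|x^k-x^*\|\le5^kR$ and $W_N\le\frac12\,25^{N-1}\mu_{N-1}$. For $\mu_k=\mu_0e^{-hk}$ with $h>\frac32\log25$, this decays faster than $\mu_N^{1/3}/N^2$.

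### 4.2 Special cases

#### 4.2.1 Polynomial decrease

Consider the condition
$$\log\big(\mu_{i^3}/\mu_{(i+1)^3}\big)\le\frac M{i+1},\qquad i\ge0.\tag{14}$$
It holds with $M=6p$ whenever $\nu_k\le p/k$ for all $k$. It also holds for $\mu_k=\mu_0(1+\lfloor k^{1/3}\rfloor)^{-3p}$. Under (14), nothing is lost in the exponent.

**Theorem 4.2.** *Assume (14). There is $c>0$, depending only on $M$, such that for FPBA1 and FPBA2,*
$$W_N\ge c\,\mu_0^{2/3}\mu_N^{1/3}/N^2,\qquad N\ge1.$$
*If in addition $\nu_k=0$ whenever $k$ is not a cube, then $W_N\ge c\,\mu_0/N^2$.*

*Proof.* In this proof, constants may depend on $M$. Fix $\xi\in[0,1)$ and let $S(\xi)=\sum_{k=1}^N\rho(k^{1/3}+\xi)\nu_k$. We claim that
$$W_N\ge c\,\mu_0N^{-2}e^{-S(\xi)}.\tag{15}$$
The first assertion follows because $S$ has mean $\frac13\log(\mu_0/\mu_N)$. The second follows because in that case $S(1/2)=0$.

For $z\in[1,3/2]$, consider the clock $\psi(r)=zr^{1/3}+\xi$ with nodes $r_j=((j+j_0-\xi)/z)^3$, where $j_0$ is a large integer. We have $P_j\asymp(j+j_0)^2$. By (14), $V_j$ and all the quantities in (4) are $O(1/(j+j_0))$. For $j_0$ large enough in terms of $M$, the clock is therefore admissible with $\eta_j=C/(j+j_0)\le1/32$. The quantities $T_N$, $r_1$ and $\mu_0/\mu_{k_1}$ are bounded.

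For real $N'\in[1,N]$, use the two clocks with $z=1$ and $z=1+\frac12N'^{-1/3}$. For $N'/8<k\le N'$, they differ by a number in $[\frac14,\frac12]$, so one of them has $d_k\ge1/8$. By (14), $\sum_{k\le N'}k^{1/3}\nu_k\le2MN'^{1/3}$. Since $\rho$ is $4$-Lipschitz, both clocks satisfy $S_{N'}\le S(\xi)+4M$.

By Proposition 3.1, the direct sum of their instances has $R^2\le2$ and
$$\delta_k\ge c\,\mu_0N'^{-2}e^{-S(\xi)}\qquad\text{for }N'/8<k\le N',\quad k>(j_0+1)^3.$$
Do this for every $N'=8^{-i}N\ge1$, $i\ge0$, and scale the $i$th instance by $s=2^{-i}$. Add the instance of Lemma 2.2 for the horizon $(j_0+1)^3$. The direct sum has bounded $R$ and proves (15). ∎

#### 4.2.2 Piecewise constant parameters

A natural rule keeps the parameter fixed for a while and then halves it. If the plateaus are long, every drop can be placed at the top of an arch.

**Theorem 4.3.** *Let $0=K_0<K_1<\cdots$ be integers and let $m_i=K_i-K_{i-1}$. Assume that $m_i\le m_{i+1}\le2m_i$ for all large $i$. Assume also that $\mu_k$ is constant for $K_{i-1}\le k<K_i$ and that $\frac12\mu_{k-1}\le\mu_k\le\mu_{k-1}$. Then for FPBA1 and FPBA2,*
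$$W_N\ge c\,\frac{\mu_0}{N^2}\exp\Big(-C\sum_{i\ge1:\,K_i\le N}m_i^{-1/3}\Big),\qquad N\ge1,$$
*where $C$ is absolute and $c>0$ depends only on $\{K_i\}$. If $\sum_im_i^{-1/3}<\infty$, then $W_N\asymp\mu_0/N^2$.*

*Proof.* Let $m_*$ be a large absolute constant. If $m_i<m_*$ for all large $i$, the bound follows from Lemma 2.2 with $C=m_*^{1/3}\log2$. Otherwise, choose $i_0\ge2$ such that $m_*\le m_i\le m_{i+1}\le2m_i$ for $i\ge i_0-1$.

We define $D=1/\psi'$ to be affine on each $[K_{i-1},K_i)$, $i\ge i_0$, going from $D_i^-$ to $D_i^+$. We require
$$D_{i_0}^-=m_{i_0}^{2/3},\qquad D_i^+\in[m_i^{2/3},2m_i^{2/3}],\qquad D_{i+1}^-=D_i^+\sqrt{\mu_{K_i}/\mu_{K_i-1}}.$$
Then $\psi'\sqrt{\mu_{\lfloor r\rfloor}}$ is continuous, and $0.4\,m_i^{2/3}\le D\le2m_i^{2/3}$ on the $i$th plateau.

As $D_i^+$ runs through its range, $\int_{K_{i-1}}^{K_i}dr/D$ varies continuously by at least $m_i^{1/3}/8\ge1$. We can therefore choose the $D_i^+$ successively so that all these integrals are integers. With $\psi(K_{i_0-1})=\frac12$, we get $\psi(K_i)\in\mathbb Z+\frac12$ for all $i\ge i_0$.

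We use the two clocks $\psi$ and $2\psi-\frac12$, each started at its first integer value. For both, every drop after the start occurs at a point $r_{j+1/2}$. Hence $V_j=\nu_{l_j}$ and $S_N=0$. At each $k$, one of the two has $d_k\ge1/6$.

On the $i$th plateau, $P_j\asymp m_i^{2/3}$, $r\ge m_i/2$ and $|D'/D|=O(1/m_i)$. Let $m(r)$ be the piecewise affine function with $m(K_i)=m_i$, which is $1$-Lipschitz on the range considered. Both clocks are then admissible with $\eta_j=C_0\,m(r_j)^{-1/3}\le1/24$, for an absolute $C_0$ and large $m_*$. By (13), the $i$th plateau and its drop contribute $O(m_i^{-1/3})$ to $T_N$.

Take the direct sum of the two instances from Proposition 3.1 and of an instance from Lemma 2.2 for the initial indices. This proves the lower bound. The last assertion follows from it and (1). ∎

**Remark 4.2.** With $K_i=i^5$, the theorem gives $W_N\asymp\mu_0/N^2$ for $\mu_k=\mu_02^{-\lfloor k^{1/5}\rfloor}$. With the same parameters, PPA converges faster than any power of $N$.

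## 5 Upper bounds

We now show that the exponent $1/3$ is attained. The quadratic form below adapts the Lyapunov functions of [1, 3] to the motion (2). In this section, the tolerances $\varepsilon_k$ are arbitrary.

**Lemma 5.1.** *Let $\chi=e^{-\Phi}$, where $\Phi\in C^3[0,\infty)$ satisfies $\Phi'\ge0$, $\Phi''\le0$ and $\Phi'''\ge0$. Assume that $\zeta_k:=\frac12\lambda_k\Phi'(\theta_k)\le1$ for all $k$, and set*
$$\Lambda_k^-=(b-\zeta_k)\frac{\chi(\theta_k)}{\mu_k},\qquad\Lambda_k^+=\big(b+(b-1)\zeta_k\big)\frac{\chi(\theta_k)}{\mu_k}.$$
*Then*
$$\Lambda_{N-1}^+t_N\delta_N\le\prod_{k=1}^{N-1}\max\Big\{1,\frac{\Lambda_k^-}{\Lambda_{k-1}^+}\Big\}\cdot\Big(\frac{\chi(0)R^2}2+\sum_{k<N}\Lambda_k^+\lambda_k^2\varepsilon_k\Big).$$

*Proof.* Let
$$Q(t,Y,w)=\tfrac12\chi(t)\|w\|^2-\tfrac12\chi'(t)\langle Y,w\rangle+\tfrac14\chi''(t)\|Y\|^2.$$
Since $\chi'^2\le\chi\chi''$, we have $Q\ge0$. While the velocity is constant, the derivative of $Q$ along the path is $\frac14\chi'''\|Y\|^2\le0$.

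Put $\Delta=\pi_kg^k$ and $Z=Y^{k+1}-Y^k$. By (2),
$$w^k=\frac Z{\lambda_k}+\frac\Delta b,\qquad Y(\theta_k)=Y^{k+1}-\frac Zb+\frac{b-1}{b^2}\lambda_k\Delta.$$
The jump of $Q$ at $\theta_k$ is $\chi\cdot(\frac12\|\Delta\|^2-\langle\Delta,w^k\rangle)+\frac12\chi'\langle\Delta,Y(\theta_k)\rangle$. After substitution, the coefficient of $\|\Delta\|^2$ is nonpositive. The jump is therefore at most
$$-\Lambda_k^-\langle g^k,Z\rangle-(\Lambda_k^+-\Lambda_k^-)\langle g^k,Y^{k+1}\rangle.$$
As in [10], the $\varepsilon_k$-subgradient inequalities at $x^*$ and $y^k$ give
$$\langle g^k,Y^{k+1}\rangle\ge t_{k+1}\delta_{k+1}-\lambda_k^2\varepsilon_k,\qquad\langle g^k,Z\rangle\ge t_{k+1}\delta_{k+1}-t_k\delta_k-\lambda_k^2\varepsilon_k.$$
With $Q_k=Q(t_k,Y^k,w^k)$, we obtain
$$Q_{k+1}+\Lambda_k^+t_{k+1}\delta_{k+1}\le Q_k+\Lambda_k^-t_k\delta_k+\Lambda_k^+\lambda_k^2\varepsilon_k.$$
The result follows by induction, since $t_0=0$ and $Q_0=\chi(0)R^2/2$. ∎

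**Theorem 5.1.** *The following hold for FPBA1 and FPBA2.*

*(a) If $\mu_k=\mu_0(k+1)^{-p}$ with $p>0$, there is a constant $C_p$ such that*
$$f(y^N)-f^*\le\frac{C_p}{N^{2+p/3}}\Big(\mu_0R^2+\sum_{k<N}(k+1)^{2+p/3}\varepsilon_k\Big).$$

*(b) If $\mu_k=\mu_0e^{-hk}$ with $0<h\le1$ and all $\varepsilon_k$ are zero, then $f(y^N)-f^*\le\mu_0R^2e^{-hN/3+o(N)}$, uniformly in the instance.*

*Proof.* (a) Take $\Phi(t)=\frac p3\log(t+T)$, with $T$ so large that all $\zeta_k\le1$. We have $\theta_k=\lambda_k^2+O(\lambda_k)$ and $\theta_k-\theta_{k-1}=\lambda_k+O(1)$. Up to errors $O(k^{-2}\log k)$,
$$\nu_k=\frac pk,\qquad\Phi(\theta_k)-\Phi(\theta_{k-1})=\frac{2p}{3k},\qquad\zeta_k=\frac p{3k}.$$
Hence $\log(\Lambda_k^-/\Lambda_{k-1}^+)=O(k^{-2}\log k)$, and the product in Lemma 5.1 is bounded. It remains to note that $\Lambda_k^+\asymp(k+1)^{p/3}/\mu_0$.

(b) Take $\Phi(t)=\frac{4h}3\sqrt{t+1}$. Since $\lambda_k\le\sqrt{t_k}+1$, we have $\zeta_k\le\sqrt2\,h/3\le1$. Moreover, $\zeta_k\to\zeta=h/3$ and $\Lambda_k^+/\Lambda_{k-1}^+\to e^\zeta$. The ratio $\Lambda_k^-/\Lambda_{k-1}^+$ tends to $e^\zeta(1-\zeta)$ if $b=1$, and to $e^\zeta(2-\zeta)/(2+\zeta)$ if $b=2$. Both limits are less than $1$, so the product is again bounded, while $\mu_0\Lambda_{N-1}^+=e^{hN/3+o(N)}$. ∎

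**Remark 5.1.** For $\mu_k=\mu_0e^{-hk}$ with $h\le1$, Theorems 4.1 and 5.1 place all limit points of $-\frac1N\log W_N$ in $[h/3,\ h/3+Ch^{5/4}]$. The error of PPA is $O(e^{-hN})$. For small $h$ and high accuracy, momentum therefore makes the worst-case number of serious steps at least about three times larger.

## 6 Conclusion

With Nesterov's or Güler's fixed momentum coefficients, a gradual prescribed decrease of the proximity parameter improves the estimate (1) by essentially no more than the cube root of that decrease. Polynomial sequences attain this gain, while halving the parameter after sufficiently long plateaus gains only a constant factor. The full gain is available if the momentum coefficients are adapted to the parameters, as in [5, 7].

Our instances have a dimension that grows with $N$, and they depend on the sequence $\{\mu_k\}$. The worst case in fixed dimension is left open, as is the case of rules that choose $\mu_k$ from the observed function values.
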